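\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\KL}{KL}

\title{The sharp regularity threshold for efficient inference\\ in the doubly stochastic self-exciting process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the high-frequency estimation of the integrated parameter $T^{-1}\int_0^T\theta^*_t\,dt$ of a Hawkes process whose baseline and kernel both vary randomly in time. For the exponential kernel, Clinet and Potiron proved a central limit theorem when $\theta^*$ has regularity $\gamma>3/4$, and conjectured that its variance is efficient. We show that the exact threshold for this theorem is $1/4$. A single estimator satisfies it, with the same variance, for every $\gamma>1/4$. Regularity is only required in mean square over time, so that semimartingales with arbitrary jumps are covered, and the kernel may have a power-law tail. We prove the efficiency conjecture. Finally, no estimator attains this variance on all $1/4$-H\"older paths, even when no uniformity in the path is required.
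\end{abstract}

\section{Introduction}

The self-exciting process of Hawkes \cite{Ha} is a standard model for clustered event times, such as the trades of a stock. Its parameters are rarely stable over a day. Chen and Hall \cite{CH} let the baseline depend on time, and Roueff, von Sachs and Sansonnet \cite{RSS} introduced a locally stationary version. Clinet and Potiron \cite{CP} took the kernel $ae^{-bt}$, allowed $\theta^*_t=(\nu^*_t,a^*_t,b^*_t)$ to be a stochastic process, and considered the integrated parameter
\[
\Theta=\frac1T\int_0^T\theta^*_t\,dt .
\]
Their estimator averages bias-corrected maximum likelihood estimators over blocks. Their global central limit theorem (GCLT, \cite[Theorem 5.4]{CP}) states that, when the number of events is of order $n$,
\begin{equation}\label{eq:intro}
\sqrt n\,(\widehat\Theta_n-\Theta)\to\Big(T^{-2}\int_0^T\Gamma(\theta^*_t)^{-1}dt\Big)^{1/2}\cN(0,I)
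\end{equation}
stably in law, where $\Gamma$ is the Fisher information of the stationary model. It requires a regularity exponent $\gamma>3/4$. They sketch an extension to $\gamma>1/2$. They leave open the range $\gamma\le1/2$, which contains It\^o processes, as well as the efficiency of the variance and the case of polynomially decaying kernels.

Later work has gone in several directions. Potiron and Mykland \cite{PM} give general sufficient conditions for averages of local estimators. Erdemlioglu, Potiron and Volkov \cite{EPV} apply local likelihood estimation to mutually exciting processes. Potiron, Scaillet, Volkov and Yu \cite{PSVY} allow the baseline to be an It\^o semimartingale. Mammen \cite{Ma} estimates time-varying parameters pointwise, and Deschatre, Gruet and Lotz \cite{DGL} treat a parametric dependence on time. Duverger and Rousseau \cite{DR} study semiparametric efficiency for time-homogeneous Hawkes processes. For time series with geometrically decaying dependence, Mies \cite{Mi} estimates integrated functions of moments at rate $\sqrt n$. His limit theorem allows $p$-variation with $p<4$, but it is centred at the integral only for $p<2$, and his local-average pilot needs a H\"older exponent above $1/2$. We know of no result that gives \eqref{eq:intro} for $\gamma\le 1/2$.

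Our first contribution is to prove \eqref{eq:intro} for all $\gamma>1/4$, with an estimator that does not depend on $\gamma$. The parameter may jump. The kernel may belong to any smooth identifiable family with tail $O(t^{-\sigma})$, $\sigma>3/2$, and the parameter may be replaced by any smooth function of it. The only stability condition is that the branching ratio stays away from one, so Condition [C](iii) of \cite{CP} is not needed.

The second contribution is to show that neither the variance nor the exponent can be improved. The variance in \eqref{eq:intro} is the local asymptotic minimax bound. At $\gamma=1/4$, every estimator fails \eqref{eq:intro} for some deterministic path.

Several of our tools have precedents. The exponent $1/4$ is familiar from integral functionals of a density \cite{BR,BM}, and pointwise unattainability of an information bound goes back to \cite{RB}. Overlapping windows with bias correction are used for volatility in \cite{JR,LLX}, and iterated bias correction is developed in \cite{HM,Ko}. Approaching an information bound by finitely many moments is an idea of Chamberlain \cite{Ch}. For stationary Hawkes processes, finite families of estimating equations are studied by Davis and Kresin \cite{DK}. The tree expansion of Hawkes cumulants is due to Jovanovi\'c, Hertz and Rotter \cite{JHR}.

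Section 2 fixes notation, Section 3 explains the exponent on an example, and Section 4 defines the model. The results are stated in Section 5. Section 6 concerns implementation and Section 7 concludes. All the theorems are proved in the Appendix.

\section{The setup}

For each known $n$ we observe a point process $N^n$ on a fixed interval $[0,T]$. The parameter $\theta=(\nu,\beta)$ lies in an open set $O\subset(0,\infty)\times\R^{p-1}$. The letter $K$ always denotes a compact subset of $O$. A \emph{path} is a Borel map $f$ from $[0,T]$ into some $K$. We extend its restriction to $[0,T)$ periodically to $\R$ and put
\[
\omega_f(u)=\Big(\int_0^T|f_{t+u}-f_t|^2dt\Big)^{1/2}.
\]
For $0<\gamma\le1/2$, let $\cP(K,\gamma,R)$ be the set of $K$-valued paths with $\omega_f(u)\le Ru^\gamma$ for all $u>0$. We fix a smooth vector-valued function $g$ on $O$, with Jacobian $\dot g$, and estimate
\[
\Theta(f)=\frac1T\int_0^Tg(f_t)\,dt .
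\]
The integrated parameter corresponds to $g(\theta)=\theta$. Smooth means $C^\infty$, and inequalities between symmetric matrices are in the sense of quadratic forms. We write $N(\kappa)=\int\kappa\,dN$, and $d_{BL}$ for the bounded Lipschitz distance between laws.

\section{Outline of the problem: a Poisson example}

This section is only motivation. Take the toy model of \cite{CP}, a Poisson process with intensity $n\rho_t$ where $\rho=\sqrt f$, and view $[0,1]$ as a circle. Let $C_t$ be the number of events in $(t,t+h/n]$. The mean of $C_t(C_t-1)/h^2$ is the square of the average of $\rho$ on that window. Compared with $f_t$, its bias is of order $(h/n)^\gamma$, which is never $o(n^{-1/2})$ when $\gamma\le1/2$. After integration in $t$, however, the first-order terms cancel:
\[
\E\int_0^1\frac{C_t(C_t-1)}{h^2}\,dt-\int_0^1f_t\,dt
=-\frac{n^2}{2h^2}\int_0^{h/n}\!\!\int_0^{h/n}\omega_\rho(u-v)^2du\,dv=O\big((h/n)^{2\gamma}\big).
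\]
This is negligible for any $\gamma>1/4$, provided $h$ is a small enough power of $n$.

With windows this short, the finite-sample bias of the local estimator must be removed to a high order. That is hard to do for the maximum likelihood estimator of a Hawkes process, especially with a long memory. We therefore use polynomial statistics, whose moments have exact expansions, and choose them so as to approximate the score.

At $\gamma=1/4$ the parameter can oscillate with amplitude $n^{-1/4}$ on the time scale of single events. The effect of such oscillations on the likelihood is of second order, and hence as large as that of a shift of size $n^{-1/2}$. We will see that self-excitation correlates the two effects, which rules out \eqref{eq:intro}.

\section{The model}

Let $\phi_\theta\ge0$ be a Borel kernel on $(0,\infty)$, extended by zero, which depends on $\theta$ through $\beta$ only. Under the law $\mathbb P_f$, the process $N^n$ starts empty and has intensity
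\begin{equation}\label{eq:model}
n\,\nu(f_t)+\int_0^{t-}n\,\phi_{f_s}\big(n(t-s)\big)\,dN^n_s .
\end{equation}
In the doubly stochastic model, $N^n$ has law $\mathbb P_{\theta^*}$ conditionally on a measurable process $\theta^*$. For $\phi_\theta(u)=ae^{-bu}$ this is the model of \cite{CP}. The following condition is in force throughout.

\begin{description}
\item[{[K]}] (i) The map $\theta\mapsto\phi_\theta(u)$ is smooth. There is $\sigma>3/2$ such that, for every $K$ and every $j\ge0$, $\sup_{\theta\in K}|\partial^j_\theta\phi_\theta(u)|\le C_{K,j}(1+u)^{-\sigma}$.

(ii) $0<\int\phi_\theta<1$ for all $\theta\in O$.

(iii) The map $\beta\mapsto\phi_\theta\in L^1$ is injective, and its $p-1$ partial derivatives are linearly independent at every point.
\end{description}
Decreasing $\sigma$ if necessary, we take $\sigma<2$. The exponential kernel satisfies [K] on $\{\nu>0,\ 0<a<b\}$ for every such $\sigma$. So does the power law $a(1+bu)^{-c}$ on $\{\nu>0,\ c>\sigma,\ 0<a<b(c-1)\}$.

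We write $\E_\theta$ for the expectation under the stationary Hawkes process $N$ on $\R$ with intensity $\lambda_\theta(t)=\nu+N(\phi_\theta(t-\cdot))$. Define
\[
\Gamma(\theta)=\E_\theta\Big[\frac{\partial_\theta\lambda_\theta(0)\,\partial_\theta\lambda_\theta(0)^\top}{\lambda_\theta(0)}\Big],
\qquad
V(f)=\frac1{T^2}\int_0^T(\dot g\,\Gamma^{-1}\dot g^\top)(f_t)\,dt .
\]
The matrix $\Gamma$ is continuous and positive definite by Lemma \ref{lem:stat}. Our condition on the parameter process is the following.

\begin{description}
\item[{[R]}] Almost surely, $\theta^*\in\cP(K,\gamma,R)$ for some $K$, $R$ and $\gamma>1/4$, which may all be random.
\end{description}

\begin{remark}\label{rem:R}
Suppose that $\theta^*$ has relatively compact range in $O$. Each of the following implies [R].

(a) The paths have finite $s$-variation for some $s\in[2,4)$. Indeed, then $\int_0^T|\theta^*_{t+u}-\theta^*_t|^sdt\le Cu$, and we may take $\gamma=1/s$. This covers all semimartingales \cite{Le}, and smooth functions of a fractional Brownian motion with Hurst index above $1/4$.

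(b) $\E[|\theta^*_{t+u}-\theta^*_t|^2\mid\mathcal F_t]\le Zu^{2\gamma_0}$ for $0\le t\le t+u\le T$, for some $\gamma_0>1/4$, some filtration and some finite random variable $Z$. This is the second-moment part of Condition [C](i) of \cite{CP}, with its implicit constant written as $Z$. To see it, localize on $\{Z+\sup|\theta^*|\le M\}$ and take expectations. This gives $\int_0^Tv^{-1-2\gamma}\omega_{\theta^*}(v)^2dv<\infty$ a.s.\ for $\gamma<\min(\gamma_0,1/2)$. By subadditivity and the Cauchy--Schwarz inequality, $\omega_{\theta^*}(u)\le 2u^{-1}\int_0^u\omega_{\theta^*}(v)\,dv\le Cu^\gamma$.
\end{remark}

\section{Main results}

Replacing $t$ by $t/T$ and $n$ by $nT$ reduces every statement to $T=1$, since we never use that $n$ is an integer. We take $T=1$ from now on. We also dilate time by $n$. The data then form a process $N$ on $[0,n]$ with intensity
\[
\lambda(t)=\nu(\vartheta(t))+\int_0^{t-}\phi_{\vartheta(s)}(t-s)\,dN_s,\qquad \vartheta(t)=f_{t/n}.
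\]

\subsection{Preliminary results}

A \emph{local polynomial} $Y$ is a finite sum of terms
\[
\int\kappa(t_1,\dots,t_j)\,N(dt_1)\cdots N(dt_j),\qquad j\ge0,
\]
where $\kappa$ is bounded, Borel and compactly supported. Its shift $Y_t$ is obtained by replacing each $\kappa$ with $\kappa(\cdot-t,\dots,\cdot-t)$. For a vector $Y$ of $d$ local polynomials we put
\[
m(\theta)=\E_\theta Y,\qquad \Sigma(\theta)=\int_\R\Cov_\theta(Y_0,Y_u)\,du .
\]
After a shift, we may assume that $Y$ depends only on the events in some interval $(0,\ell]$.

A \emph{design} for $K$ consists of such a vector $Y$, open sets $O'$ and $\mathcal U$ with $K\subset O'\subset O$ and $m(O')\subset\mathcal U\subset\R^d$, and a smooth map $\pi:\mathcal U\to O'$ such that $\pi(m(\theta))=\theta$ on $O'$. Its variance is
\[
\Omega(\theta)=D\pi(m(\theta))\,\Sigma(\theta)\,D\pi(m(\theta))^\top .
\]

Fix a design, a window length $h\ge1$ and an integer $q\ge1$. Let $\bar Y_t=h^{-1}\int_t^{t+h}Y_s\,ds$. For a smooth function $u$ on $O'$ define, with multi-indices $\alpha$,
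\begin{equation}\label{eq:D}
\cD_hu(\theta)=\sum_{2\le|\alpha|<2q}\frac{\partial^\alpha(u\circ\pi)(m(\theta))}{\alpha!}\,\E_\theta\big[(\bar Y_0-m(\theta))^\alpha\big],
\qquad g_h=\sum_{j=0}^{q-1}(-\cD_h)^jg .
\end{equation}
Choose a smooth function $\chi$ with compact support in $\mathcal U$ that equals one near $m(K)$. Put $U_h=\chi\cdot(g_h\circ\pi)$, extended by zero. The estimator is
\begin{equation}\label{eq:est}
\widehat\Theta_{n,h}=\frac1n\int_0^{n-h-\ell}U_h(\bar Y_t)\,dt .
\end{equation}

For an estimator $\widetilde\Theta_n$ and a matrix $W$, let $Z_n=\sqrt n(\widetilde\Theta_n-\Theta(f))$ and
\[
\mathfrak d_n(\widetilde\Theta_n,f,W)=d_{BL}\big(\text{law of $Z_n$ under }\mathbb P_f,\ \cN(0,W)\big)+\big|\E_f[Z_nZ_n^\top]-W\big| .
\]

\begin{theorem}[fixed design]\label{thm:fixed}
Fix a design for $K$, an integer $q\ge1$, $R>0$ and $0<\gamma<(\sigma-1)/2$. For $1\le h\le n-\ell$ and $f\in\cP(K,\gamma,R)$,
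\[
\E_f|\widehat\Theta_{n,h}-\Theta(f)|^2\le C\big(n^{-1}+h^{-2q}+(h/n)^{4\gamma}\big).
\]
If $h^{-q}+(h/n)^{2\gamma}=o(n^{-1/2})$, then $\mathfrak d_n(\widehat\Theta_{n,h},f,V_\Omega(f))\to0$ uniformly on $\cP(K,\gamma,R)$, where $V_\Omega(f)=\int_0^1(\dot g\,\Omega\,\dot g^\top)(f_t)\,dt$.
\end{theorem}

The last condition holds for $h=n^c$ with
\begin{equation}\label{eq:c}
\frac1{2q}<c<1-\frac1{4\gamma}.
\end{equation}
Such $q$ and $c$ exist exactly when $\gamma>1/4$.

\begin{theorem}[nearly efficient designs]\label{thm:design}
For every $K$ and $\varepsilon>0$ there is a design for $K$ such that $\Gamma^{-1}\le\Omega\le\Gamma^{-1}+\varepsilon I$ on $K$.
\end{theorem}

\subsection{Global central limit theorem above the threshold}

Letting the design change slowly with $n$ gives the main result.

\begin{theorem}[GCLT]\label{thm:main}
There are estimators $\widehat\Theta_n$ and $\widehat V_n$, depending only on $g$ and on the family of kernels, such that for all $K$, $R$ and $\gamma>1/4$,
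\begin{equation}\label{eq:unif}
\sup_{f\in\cP(K,\gamma,R)}\Big\{\mathfrak d_n\big(\widehat\Theta_n,f,V(f)\big)+\E_f|\widehat V_n-V(f)|\Big\}\to0 .
\end{equation}
Under {\rm[R]}, $\widehat V_n\to V(\theta^*)$ in probability and, $\mathcal F_T^{\theta^*}$-stably in law,
\[
\sqrt n\,\big(\widehat\Theta_n-\Theta(\theta^*)\big)\to V(\theta^*)^{1/2}\,\cN(0,I),
\]
where the normal vector is independent of $\theta^*$.
\end{theorem}

For $g(\theta)=\theta$ this is \eqref{eq:intro}. The next result proves the conjecture in \cite[Remark 5.5]{CP}. In it, $\eta$ ranges over $C^1([0,1],\R^p)$.

\begin{theorem}[efficiency]\label{thm:eff}
For every path $f$, every vector $e$ and every sequence of estimators $\widetilde\Theta_n$,
\begin{equation}\label{eq:lam}
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\|\eta\|_{C^1}\le M}n\,\E_{f+\eta/\sqrt n}\Big[\big(e^\top(\widetilde\Theta_n-\Theta(f+\eta/\sqrt n))\big)^2\Big]\ \ge\ e^\top V(f)\,e .
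\end{equation}
If $f\in\cP(K,\gamma,R)$ with $\gamma>1/4$, equality holds for $\widehat\Theta_n$.
\end{theorem}

\subsection{What happens at and below the threshold?}

Fix $\theta_0\in O$ and any $\delta>0$ such that the closed ball of radius $\delta$ around $\theta_0$ lies in $O$. Let $\cH$ be the set of paths satisfying
\[
|f_t-\theta_0|\le\delta,\qquad|f_t-f_s|\le\delta|t-s|^{1/4},\qquad s,t\in[0,1].
\]

\begin{theorem}[sharpness]\label{thm:sharp}
Let $g(\theta)=\theta$. There is no sequence of estimators $\widetilde\Theta_n$ such that, for every $f\in\cH$, the law of $\sqrt n(\widetilde\Theta_n-\Theta(f))$ under $\mathbb P_f$ converges to $\cN(0,W(f))$ with $W(f)\le V(f)$.
\end{theorem}

Thus \eqref{eq:intro} can hold for all $\gamma$-H\"older paths if and only if $\gamma>1/4$. For rougher paths we still obtain a rate. It improves on the range $\alpha<\gamma/(1+2\gamma/3)$ of \cite[Proposition 5.8]{CP}.

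\begin{corollary}[consistency]
Let $0<\gamma\le1/4$ and $\alpha<2\gamma$. For suitable $q$ and $h$, the estimator \eqref{eq:est} satisfies $n^\alpha(\widehat\Theta_{n,h}-\Theta(f))\to0$ in $L^2$, uniformly on $\cP(K,\gamma,R)$.
\end{corollary}

This follows from Theorem \ref{thm:fixed} with $h=n^c$, $c$ small and $q$ large.

\section{Statistical implementation}

For a fixed design, the variance $V(f)$ is estimated by
\begin{equation}\label{eq:Vhat}
\widehat V_{n,h}=\frac1n\int_0^{n-h-\ell}\chi(\bar Y_t)\,(\dot g\,\Gamma^{-1}\dot g^\top)(\pi(\bar Y_t))\,dt ,
\end{equation}
and $V_\Omega(f)$ by the same formula with $\Omega$ in place of $\Gamma^{-1}$. When $V(\theta^*)$ is invertible, Theorem \ref{thm:main} gives $\sqrt n\,\widehat V_n^{-1/2}(\widehat\Theta_n-\Theta(\theta^*))\to\cN(0,I)$. The switching times between designs in that theorem come from a diagonal argument and are not explicit. A fixed design avoids this, at a cost in variance that Theorem \ref{thm:design} makes arbitrarily small.

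For the exponential kernel, a simple design, which we do not claim to be efficient, is
\[
Y=\big(N(0,1],\ N(0,1]\,N(1,2],\ N(0,1]\,N(2,3]\big).
\]
Put $k=b-a$. The covariance density of the stationary process \cite{Ha} gives
\[
m_1=\frac{\nu b}{k},\qquad m_2-m_1^2=\frac{m_1(b^2-k^2)(1-e^{-k})^2}{2k^3},\qquad m_3-m_1^2=e^{-k}(m_2-m_1^2).
\]
Solving successively for $k$, $b$ and $\nu$ gives $\pi$ in closed form. For a semimartingale parameter, \eqref{eq:c} shows that one correction ($q=2$) suffices, with $h=n^c$ and $1/4<c<1/2$.

\section{Conclusion}

The integrated parameter of the doubly stochastic Hawkes process can be estimated with the efficient variance exactly when the regularity exceeds $1/4$. Theorem \ref{thm:sharp} concerns the variance and not the rate. We have not determined whether the rate $\sqrt n$ can be kept for $\gamma\le1/4$ with a larger variance. As in \cite{CP}, the parameter is exogenous, and our proofs do not cover feedback from the events to the parameter.

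\section{Appendix}

Put $w(u)=(1+|u|)^{-\sigma}$ and $\bar w(du)=\delta_0(du)+w(u)\,du$, with $\delta_0$ the Dirac mass. We have $w*w\le Cw$. Constants are uniform over $n$, $h$ and $K$-valued paths, and may depend on $\gamma$ and $R$ when these appear. Let $r=\sup_{\theta\in K}\int\phi_\theta<1$. We write $\E$ for $\E_f$.

We use the cluster representation \cite{HO}. Immigrants arrive at rate $\rho(t)=\nu(\vartheta(t))\one_{t>0}$. An event at time $s$ has Poisson offspring with intensity $\Phi(s,t)=\phi_{\vartheta(s)}(t-s)$. This defines $N$ on the whole half-line. In the stationary case, $\vartheta\equiv\theta$ and $\rho\equiv\nu$ on $\R$. We denote by $\mathcal C_s$ the cluster of an immigrant at $s$, including $s$ itself. Kernels are multiplied by $(AB)(s,t)=\int A(s,v)B(v,t)\,dv$.

\subsection{The resolvent}

The first lemma is a version of Jaffard's lemma \cite{Ja}. It replaces Condition [C](iii) of \cite{CP}.

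\begin{lemma}\label{lem:res}
There are $C$ and $r'<1$ such that $\Phi^k(s,t)\le C(r')^kw(t-s)$ for all $k\ge1$ and all Borel $\vartheta:\R\to K$. Hence $\Psi=\sum_{k\ge1}\Phi^k$ satisfies $\Psi(s,t)\le Cw(t-s)$. For a constant path, $\Psi_\theta$ is smooth in $\theta$, and each derivative satisfies a bound of this form.
\end{lemma}

\begin{proof}
Let $\|A\|_w=\sup_{s,t}|A(s,t)|/w(t-s)$ and $J_k=\sup_\vartheta\|\Phi^k\|_w$. Since $w*w\le Cw$, we have $J_{k+l}\le CJ_kJ_l$. So $\varrho=\lim J_k^{1/k}$ exists and is finite.

As $\int\Phi^{k-1}(s,v)\,dv\le r^{k-1}$ and $\Phi$ is bounded,
\[
\Phi^k(s,t)\le\min\{Cr^k,\ J_kw(t-s)\}.
\]
The integral of the right-hand side in either variable is at most $Cr^{k(1-1/\sigma)}J_k^{1/\sigma}$. In $\Phi^{2k}(s,t)=\int\Phi^k(s,v)\Phi^k(v,t)\,dv$, one of $|v-s|$ and $|t-v|$ is at least $|t-s|/2$. Therefore
\[
J_{2k}\le C\,J_k^{1+1/\sigma}\,r^{k(1-1/\sigma)} .
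\]
Taking $k$th roots gives $\varrho^2\le\varrho^{1+1/\sigma}r^{1-1/\sigma}$, that is, $\varrho\le r$.

Finally, the kernels with $\|A\|_w<\infty$ form a Banach algebra after renorming and adjoining a unit $I$. The map $\theta\mapsto\Phi_\theta$ is smooth into this algebra by [K](i), and $I+\Psi_\theta=(I-\Phi_\theta)^{-1}$.
\end{proof}

\subsection{Moments of local polynomials}

We first derive the tree expansion of \cite{JHR} in our setting. Let $\kappa_1,\dots,\kappa_j\ge0$ be bounded with compact support, and put $M_B(s)=\E\prod_{i\in B}\mathcal C_s(\kappa_i)$ for $B\subset\{1,\dots,j\}$. The descendants of $s$ form a compound Poisson process, whose joint cumulants are $\Phi M_B(s)=\int\Phi(s,t)M_B(t)\,dt$. Hence $M_B=\Phi M_B+S_B$, where
\[
S_B=\sum_{B_0,\,\Pi}\ \prod_{i\in B_0}\kappa_i\ \prod_{B'\in\Pi}\Phi M_{B'} .
\]
The sum is over $B_0\subset B$ and partitions $\Pi$ of $B\setminus B_0$, except the pair $B_0=\emptyset$, $\Pi=\{B\}$. Truncating the generations and using monotone convergence, we get $M_B=S_B+\Psi S_B$ and $\Phi M_B=\Psi S_B$. Only proper subsets of $B$ occur in $S_B$, and
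\[
\cum\big(N(\kappa_1),\dots,N(\kappa_j)\big)=\int\rho(s)\,M_{\{1,\dots,j\}}(s)\,ds .
\]
By induction, this cumulant is a finite sum of integrals
\begin{equation}\label{eq:tree}
\int\rho(x_{\rm root})\prod_{\text{edges }v\to v'}\Psi(x_v,x_{v'})\prod_{i=1}^j\kappa_i(x_{v(i)})\prod_vdx_v
\end{equation}
over rooted trees in which each label $i$ is placed at a vertex $v(i)$. The list of trees depends only on $j$.

\begin{lemma}\label{lem:mom}
Let $Y^1,\dots,Y^k$ be scalar local polynomials and $t_1,\dots,t_k\in\R$.

{\rm(i)} There is an integrable function $\Delta$ on $\R^{k-1}$ such that
\[
|\cum(Y^1_{t_1},\dots,Y^k_{t_k})|\le\Delta(t_2-t_1,\dots,t_k-t_1)\le C\min_{a,b}w(t_a-t_b).
\]
This also holds in the stationary case. There the cumulant is smooth in $\theta$, and each derivative satisfies a bound of the same form.

{\rm(ii)} Let $W(v)=\sum_iw(v-t_i)$. There is a function $\Lambda_\theta(v)$, not depending on $\vartheta$, with $|\Lambda_\theta|+|\partial_\theta\Lambda_\theta|\le CW$, such that for every $\theta\in K$
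\begin{multline*}
\E\prod_iY^i_{t_i}-\E_\theta\prod_iY^i_{t_i}=\int\Lambda_\theta(v)(\vartheta(v)-\theta)\,dv\\
+O\Big(\int W(v)\big(|\vartheta(v)-\theta|^2+\one_{v\le0}\big)\,dv\Big).
\end{multline*}
The constants do not depend on the $t_i$. For given degrees and supports, they are proportional to the sup norm of the kernels of each $Y^i$.
\end{lemma}

\begin{proof}
By linearity, let each $Y^i$ be a single multiple integral, and give a label to each of its variables. The moment of the product is a sum over partitions of the labels of products of cumulants of $N$. The joint cumulant is the same sum restricted to the partitions that connect $Y^1,\dots,Y^k$ \cite{LS}. These formulas extend from product kernels to general ones by a monotone class argument. By \eqref{eq:tree}, both quantities are finite sums of integrals over forests.

Add to each forest $k$ \emph{anchors}, which are vertices fixed at $t_1,\dots,t_k$. Join the $i$th anchor to every vertex carrying a label of $Y^i$. The kernel of $Y^i$ has compact support. By Lemma \ref{lem:res}, the integrand is therefore bounded by a constant times the product of $w(x_v-x_{v'})$ over all edges of the resulting graph. Since $w\le1$, edges may be deleted from this bound.

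If each component of a graph contains an anchor, keep a spanning forest with exactly one anchor per component and integrate from the leaves. This shows two facts. The integral is bounded. If one more vertex is fixed at $v$, the integral is at most $CW(v)$, because $w*w\le Cw$.

(i) For a cumulant the graph is connected. Keep a spanning tree, and let $\Delta$ be the sum of the resulting bounds. Integrating from the leaves shows that $\Delta$ is integrable. On the path between anchors $a$ and $b$, some edge has length at least a fixed fraction of $|t_a-t_b|$. Bound its weight by $Cw(t_a-t_b)$ and delete it. Both remaining components contain an anchor, so their integral is bounded. In the stationary case, derivatives in $\theta$ fall on factors $\nu$ and $\Psi_\theta$, and preserve all these bounds.

(ii) Put $x=\vartheta-\theta$, $G=I+\Psi$ and $G_\theta=I+\Psi_\theta$. We have
\[
\Psi-\Psi_\theta=G_\theta(\Phi-\Phi_\theta)G_\theta+G_\theta(\Phi-\Phi_\theta)G(\Phi-\Phi_\theta)G_\theta
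\]
and
\[
(\Phi-\Phi_\theta)(v,t)=\partial_\theta\phi_\theta(t-v)\cdot x(v)+O\big(w(t-v)|x(v)|^2\big).
\]
Use $2|x(v)||x(v')|\le|x(v)|^2+|x(v')|^2$. Then $\Psi(s,t)-\Psi_\theta(t-s)$ is a term linear in $x$ plus a remainder, which are bounded respectively by
\[
C\int\bar w(dv)\,|x(s+v)|^j\,w(t-s-v),\qquad j=1,2 .
\]
In the graph, this places a factor $|x|^j$ at the initial vertex of the edge, or at a new vertex that subdivides it. Similarly, $\rho(s)=\nu+x_1(s)+O(\one_{s\le0})$.

Now expand the product of all root and edge factors. The terms with exactly one linear factor and no remainder sum to $\int\Lambda_\theta x$. The bounds on $\Lambda_\theta$ and its derivative follow by fixing the vertex that carries $x$. Every other term, apart from the stationary moment, contains a remainder or two linear factors. Since $x$ is bounded, it is dominated by graph integrals in which one vertex carries $|x|^2$ or $\one_{\cdot\le0}$. Fixing that vertex gives the error bound.
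\end{proof}

In particular, counts on unit intervals have bounded moments of every order. By Minkowski's inequality, so does $N(w(t-\cdot))$.

\subsection{Proof of Theorem \ref{thm:fixed}}

The cancellation seen in Section 3 takes the following form. The proof is the dyadic argument behind the sewing lemma \cite{Gu}.

\begin{lemma}\label{lem:sew}
Let $f\in\cP(K,\gamma,R)$ with $\gamma<1/2$, and let $a:K\to\R^p$ be $L$-Lipschitz. Then
\[
\Big|\int_0^1a(f_t)\cdot(f_{t+u}-f_t)\,dt\Big|\le C_\gamma LR^2|u|^{2\gamma},\qquad u\in\R .
\]
\end{lemma}

\begin{proof}
Call the integral $I(u)$. By periodicity,
\[
2I(u)-I(2u)=\int_0^1\big(a(f_{t+u})-a(f_t)\big)\cdot(f_{t+2u}-f_{t+u})\,dt ,
\]
which is at most $LR^2|u|^{2\gamma}$ in absolute value. Since $I$ is bounded,
\[
I(u)=\sum_{j\ge0}2^{-j-1}\big(2I(2^ju)-I(2^{j+1}u)\big).
\]
The resulting geometric series converges because $2\gamma<1$.
\end{proof}

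The estimator is linear in $g$, so we may take $g$ scalar. Put $n'=n-h-\ell$, $y_t=\E\bar Y_t$ and $X_t=\bar Y_t-y_t$.

\medskip\noindent\textbf{Step 1: the correction.}
By Lemma \ref{lem:mom}(i), a joint cumulant of $k$ window averages is $O(h^{1-k})$. In the stationary case the same holds for its derivatives in $\theta$. Central moments are sums, over partitions without singletons, of products of cumulants. It follows that $\E|X_t|^{2j}=O(h^{-j})$ for every $j$. It also follows that $\cD_h$ is a differential operator whose coefficients, and all their derivatives, are $O(h^{-1})$ on compact subsets of $O'$. On such sets,
\begin{equation}\label{eq:corr}
(I+\cD_h)g_h=g-(-\cD_h)^qg=g+O(h^{-q}),
\end{equation}
and $g_h-g$ is $O(h^{-1})$ together with all its derivatives. Hence every derivative of $U_h$ is bounded on $\R^d$, uniformly in $h$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
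U_h(\bar Y_t)=\sum_{|\alpha|<2q}\frac{\partial^\alpha U_h(y_t)}{\alpha!}X_t^\alpha+O(|X_t|^{2q}),
\end{equation}
with a remainder that is $O(h^{-q})$ in $L^2$.

\medskip\noindent\textbf{Step 2: the bias.}
Let $z_t=(\E\bar Y_t^\alpha)_{1\le|\alpha|<2q}$, and let $z_h(\theta)$ be its stationary counterpart. These vectors are bounded, and $z_h$ is Lipschitz on $K$ uniformly in $h$. Central moments are polynomials in raw moments. So the mean of the sum in \eqref{eq:taylor} equals $F_h(z_t)$, for a function $F_h$ whose derivatives are bounded on bounded sets, uniformly in $h$. By \eqref{eq:D} and \eqref{eq:corr},
\[
F_h(z_h(\theta))=g(\theta)+O(h^{-q}),\qquad\theta\in K .
\]

Put $W_h(v)=h^{-1}\int_0^hw(v-s)\,ds$ and
\[
e_t=\int W_h(v)\big(|\vartheta(t+v)-\vartheta(t)|^2+\one_{t+v\le0}\big)\,dv .
\]
Apply Lemma \ref{lem:mom}(ii) with $\theta=\vartheta(t)$, and average over $t_i\in[t,t+h]$. By stationarity of the reference process,
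\[
z_t-z_h(\vartheta(t))=\int\Lambda^h_{\vartheta(t)}(v)\big(\vartheta(t+v)-\vartheta(t)\big)\,dv+O(e_t),
\]
where $\Lambda^h_\theta(v)$ and its Lipschitz constant in $\theta\in K$ are $O(W_h(v))$. As $e_t$ is bounded, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:zt}
|z_t-z_h(\vartheta(t))|^2\le Ce_t .
\end{equation}
Expanding $F_h$ to first order, we obtain
\begin{equation}\label{eq:bias}
F_h(z_t)=g(\vartheta(t))+\int a_v(\vartheta(t))\cdot\big(\vartheta(t+v)-\vartheta(t)\big)\,dv+O(e_t+h^{-q}).
\end{equation}
Here $a_v(\theta)=DF_h(z_h(\theta))\Lambda^h_\theta(v)$ is bounded and Lipschitz on $K$, with constants $O(W_h(v))$.

Since $2\gamma<\sigma-1$, we have $\int W_h(v)|v|^{2\gamma}dv\le Ch^{2\gamma}$. Using also $\min(1,|v|/n)\le(|v|/n)^{2\gamma}$, we get
\begin{equation}\label{eq:et}
\frac1n\int_0^ne_t\,dt\le C\int W_h(v)\,(|v|/n)^{2\gamma}dv\le C(h/n)^{2\gamma}.
\end{equation}
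By Lemma \ref{lem:sew} with $u=v/n$, the average over $t\in[0,n]$ of the integral in \eqref{eq:bias} obeys the same bound. Replacing $[0,n]$ by $[0,n']$ costs $O(h/n)$. Thus
\begin{equation}\label{eq:biasfinal}
\frac1n\int_0^{n'}F_h(z_t)\,dt=\Theta(f)+O\big(h^{-q}+(h/n)^{2\gamma}\big).
\end{equation}

\medskip\noindent\textbf{Step 3: the nonlinear fluctuations.}
Let $j=|\alpha|\ge2$. The covariance of $X_t^\alpha$ and $X_{t'}^\alpha$ is a sum of products of cumulants over partitions of the $2j$ factors. These partitions have no singleton, so they have at most $j$ blocks, and some block meets both groups of factors.

A block of size $k$ contributes $O(h^{1-k})$. For a block that meets both groups, the integral in $t'$ of the absolute value of its cumulant is $O(h^{2-k})$. Indeed, integrating the indicator of one window in $t'$ gives $h$, one variable ranges over $[t,t+h]$, and $\Delta$ is integrable in the others. Therefore
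\[
\int|\Cov(X_t^\alpha,X_{t'}^\alpha)|\,dt'\le Ch^{1-j}\le Ch^{-1}.
\]
So the terms of degree at least two in \eqref{eq:taylor}, averaged over $t$, have variance $O((nh)^{-1})$.

\medskip\noindent\textbf{Step 4: the linear term.}
Its average is $n^{-1}\int_0^nc(s)(Y_s-\E Y_s)\,ds$, where
\[
c(s)=\frac1h\int_{[s-h,s]\cap[0,n']}DU_h(y_t)\,dt
\]
is bounded. As $|\Cov(Y_s,Y_{s'})|\le Cw(s-s')$, its variance is $O(n^{-1})$. With \eqref{eq:biasfinal} and Step 3, this proves the risk bound.

Now suppose that $h^{-q}+(h/n)^{2\gamma}=o(n^{-1/2})$. Put $c^0(s)=(\dot g\cdot D\pi\circ m)(\vartheta(s))$, which is a Lipschitz function of $\vartheta(s)$. By Step 1 and \eqref{eq:zt}, $|DU_h(y_t)-c^0(t)|\le C(h^{-1}+e_t^{1/2})$. Then \eqref{eq:et} and the bound on $\omega_f$ give $n^{-1}\int_0^n|c-c^0|^2\to0$. Using the covariance bound again, we find that
\[
\sqrt n\,(\widehat\Theta_{n,h}-\Theta(f))-L_n\to0\ \text{ in }L^2,\qquad L_n=\frac1{\sqrt n}\int_0^nc^0(s)(Y_s-\E Y_s)\,ds ,
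\]
uniformly in $f$.

For each fixed $u$, Lemma \ref{lem:mom}(ii) shows that $\Cov(Y_s,Y_{s+u})-\Cov_{\vartheta(s)}(Y_0,Y_u)$ tends to zero in $L^1([0,n],ds/n)$, uniformly in $f$. So does $c^0(s+u)-c^0(s)$. Dominated convergence in $u$, with bound $Cw(u)$, gives $\Var L_n-V_\Omega(f)\to0$ uniformly. By Lemma \ref{lem:mom}(i), the cumulant of order $k\ge3$ of $L_n$ is $O(n^{1-k/2})$. The method of moments, along any sequence of paths for which $V_\Omega$ converges, proves the uniform convergence in law. \qed

\subsection{Fisher information and the lower bound \eqref{eq:lam}}

Construct all processes by thinning one Poisson measure, as in \cite{BrM,CP}. Consider two of them, with data $(\rho,\vartheta)$ and $(\rho',\vartheta')$, each either started at zero or stationary. Let $D(t)=\E|\lambda(t)-\lambda'(t)|$. This bounded function is the mean intensity of the events that belong to only one of the two processes. Subtracting the intensities gives
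\[
D(t)\le|\rho-\rho'|(t)+C\int w(t-s)|\vartheta-\vartheta'|(s)\,ds+\int D(s)\Phi(s,t)\,ds .
\]
Iterating and using Lemma \ref{lem:res}, we obtain
\begin{equation}\label{eq:couple}
D(t)\le C\int\bar w(dv)\,\big(|\rho-\rho'|+|\vartheta-\vartheta'|\big)(t+v).
\end{equation}
Moreover, if $|\kappa|\le Cw(t-\cdot)$, then
\begin{equation}\label{eq:couple2}
\E|N(\kappa)-N'(\kappa')|\le C\int w(t-s)D(s)\,ds+C\int|\kappa-\kappa'| .
\end{equation}

\begin{lemma}\label{lem:stat}
{\rm(i)} For a stationary subcritical Hawkes process, the count on a bounded interval has a finite exponential moment of some positive order.
{\rm(ii)} The matrix $\Gamma$ is continuous and positive definite on $O$.
{\rm(iii)} If $\theta\ne\theta'$, some local polynomial has different means under $\E_\theta$ and $\E_{\theta'}$.
\end{lemma}

\begin{proof}
(i) The cluster size $|\mathcal C|$ is the total progeny of a subcritical Poisson Galton--Watson tree, so it has an exponential moment. For an interval $A$ and small $\varepsilon$,
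\[
\log\E e^{\varepsilon N(A)}=\nu\int\E\big(e^{\varepsilon\mathcal C_s(A)}-1\big)ds\le\nu\varepsilon|A|\,\E\big[|\mathcal C|e^{\varepsilon|\mathcal C|}\big]<\infty .
\]

(ii) By \eqref{eq:couple} and \eqref{eq:couple2}, $\lambda_\theta(0)$ and $\partial_\theta\lambda_\theta(0)$ are continuous in $L^1$ under the coupling. They have bounded moments of every order, and $\lambda_\theta\ge\nu$. So $\Gamma$ is continuous.

A cluster is a single point with probability at least $e^{-1}$. Hence
\begin{equation}\label{eq:var}
\Var_\theta N(\kappa)=\nu\int\E\big[\mathcal C_s(\kappa)^2\big]ds\ge\nu e^{-1}\int\kappa^2 .
\end{equation}
If $v^\top\Gamma v=0$, then $v_1+N(v\cdot\partial_\theta\phi_\theta(-\cdot))=0$ a.s. By \eqref{eq:var} and [K](iii), $v=0$.

(iii) If all these means agree, then by (i) the two stationary laws agree. So do their intensities, which means that $\nu-\nu'+N((\phi_\theta-\phi_{\theta'})(-\cdot))=0$ a.s. By \eqref{eq:var} and [K](iii), $\theta=\theta'$.
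\end{proof}

\begin{proof}[Proof of \eqref{eq:lam}]
Fix a nonzero $\eta\in C^1$ and consider the paths $f^c=f+c\eta/\sqrt n$, $|c|\le M$. The likelihood is smooth in $c$. Its score is the centred martingale $n^{-1/2}\int_0^n(\dot\lambda/\lambda)(dN-\lambda\,dt)$, where
\[
\dot\lambda(t)=\eta_1(t/n)+\int_0^{t-}\eta(s/n)\cdot\partial_\theta\phi_{f^c_{s/n}}(t-s)\,dN_s .
\]
The information is therefore $\mathcal I_n(c)=\int_0^1\E[\dot\lambda(nu)^2/\lambda(nu)]\,du$.

For each $u$, couple $N$ with the stationary process of parameter $f_u$, and extend $\eta$ periodically. By \eqref{eq:couple} and \eqref{eq:couple2}, the $L^1$ distance between $(\lambda,\dot\lambda)(nu)$ and $(\lambda_{f_u},\eta(u)\cdot\partial_\theta\lambda_{f_u})(nu)$ is at most
\[
C\int\bar w(dv)\Big(|f_{u+v/n}-f_u|+|\eta(u+v/n)-\eta(u)|+\one_{nu+v\le0}\Big)+O(n^{-1/2}).
\]
This tends to zero in $L^1(du)$, by continuity of translations. All moments are bounded and the intensities are bounded below. Hence $\mathcal I_n(c)\to\int_0^1\eta^\top\Gamma(f)\eta$, uniformly in $|c|\le M$.

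Let $\psi_n(c)=\sqrt n\,e^\top\Theta(f^c)$. Then $\psi_n'\to\int_0^1e^\top\dot g(f)\eta$ uniformly. Take the prior density $\varpi(c)=M^{-1}\cos^2(\pi c/2M)$ on $[-M,M]$, whose Fisher information is $C/M^2$. The van Trees inequality \cite{GL} states that the Bayes quadratic risk for $\psi_n$ is at least
\[
\Big(\int\psi_n'\varpi\Big)^2\Big/\Big(\int\mathcal I_n\varpi+C/M^2\Big).
\]
Letting $n\to\infty$ and then $M\to\infty$ bounds the left-hand side of \eqref{eq:lam} from below by
\[
\Big(\int_0^1e^\top\dot g(f)\eta\Big)^2\Big/\int_0^1\eta^\top\Gamma(f)\eta .
\]
If $e^\top V(f)e>0$, let $\eta$ tend to $\Gamma(f)^{-1}\dot g(f)^\top e$ in $L^2$. Otherwise there is nothing to prove.
\end{proof}

\subsection{Proof of Theorem \ref{thm:design}}

\noindent\textbf{Step 1: one parameter value.}
Fix $\theta_0\in O$, and write $\lambda$ and $\partial\lambda$ for $\lambda_{\theta_0}(0)$ and its gradient. Let $H$ be an $\R^p$-valued polynomial in finitely many counts $N[-u,0)$. Its shifts $H_t$ are predictable. For an integer $L$, let $\lambda^L(t)$ be $\lambda_{\theta_0}(t)$ with the kernel truncated to $(0,L]$. Consider the local polynomial
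\[
Z=\int_0^1H_t\,\big(dN_t-\lambda^L(t)\,dt\big),
\]
with mean $m_Z$ and long-run covariance $\Sigma_Z$. We claim that, as $L\to\infty$,
\begin{equation}\label{eq:Z}
\dot m_Z(\theta_0)\to\E_{\theta_0}[H\,\partial\lambda^\top],\qquad\Sigma_Z(\theta_0)\to\E_{\theta_0}[HH^\top\lambda].
\end{equation}

Write $\lambda_{\theta_0}(t)-\lambda^L(t)=\sum_{j\ge L}G^j_{t-j}$, where $G^j=\int_{[-1,0)}\phi_{\theta_0}(j-s)\,dN_s$. The kernel of $G^j$ has sup norm $O(w(j))$. By stationarity,
\[
m_Z(\theta)=\E_\theta\big[H(\lambda_\theta(0)-\lambda_{\theta_0}(0))\big]+\sum_{j\ge L}\E_\theta[HG^j_{-j}].
\]
By Lemma \ref{lem:mom}(i), the derivative of the sum is $O(\sum_{j\ge L}w(j))$. The same decomposition of the kernel shows that $\theta\mapsto\E_\theta[H\partial\lambda^\top]$ is continuous. Hence the first term has derivative $\E_{\theta_0}[H\partial\lambda^\top]$ at $\theta_0$. This gives the first limit.

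For the second, note that $\Sigma_Z=\lim_{S\to\infty}S^{-1}\Var\int_0^SZ_s\,ds$, and that
\[
Z=\int_0^1H_t\big(dN_t-\lambda_{\theta_0}(t)\,dt\big)+\sum_{j\ge L}\int_0^1H_tG^j_{t-j}\,dt .
\]
The martingale part has long-run covariance $\E_{\theta_0}[HH^\top\lambda]$. Expanding in cumulants and using Lemma \ref{lem:mom}(i),
\[
\big|\Cov(H_tG^j_{t-j},H_{t'}G^j_{t'-j})\big|\le Cw(j)^2\sum_{i\in\{-j,0,j\}}w(t-t'+i).
\]
By Minkowski's inequality, the remaining part has long-run standard deviation $O(\sum_{j\ge L}w(j))$. This proves \eqref{eq:Z}.

Under the finite measure $\lambda\,d\mathbb P_{\theta_0}$, counts have exponential moments, by Lemma \ref{lem:stat}(i) and the Cauchy--Schwarz inequality. So polynomials in finitely many counts are dense among the square-integrable functions of those counts. By martingale convergence, we can let $H\to\partial\lambda/\lambda$ in $L^2(\lambda\,d\mathbb P_{\theta_0})$. Both limits in \eqref{eq:Z} then tend to $\Gamma(\theta_0)$. The functions $\dot m_Z$, $\Sigma_Z$ and $\Gamma$ are continuous. Thus, for suitable $H$ and $L$, the matrix $\dot m_Z$ is invertible on a neighbourhood of $\theta_0$, and there
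\begin{equation}\label{eq:loc}
\dot m_Z^{-1}\Sigma_Z(\dot m_Z^{-1})^\top\le\Gamma^{-1}+\varepsilon I .
\end{equation}

\medskip\noindent\textbf{Step 2: gluing.}
Choose an open set $O'\supset K$ whose closure $K'$ is a compact subset of $O$. Cover $K'$ by finitely many neighbourhoods from Step 1, with statistics $Z^1,\dots,Z^J$. Let $(\chi_i)$ be a subordinate smooth partition of unity on $K'$.

The mean of $(Z^1,\dots,Z^J)$ is an immersion near $K'$, hence locally injective. So the pairs of distinct points of $K'$ with the same mean form a compact set. By Lemma \ref{lem:stat}(iii), finitely many further local polynomials separate all these pairs. Let $Y$ be the vector of all these statistics. Its mean $m$ is an injective immersion on $K'$, hence an embedding of $O'$. The tubular neighbourhood theorem provides a smooth map $\pi_0$, from a neighbourhood of $m(O')$ into $O'$, with $\pi_0\circ m=\mathrm{id}$.

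Define $A=(\chi_1\dot m_{Z^1}^{-1},\dots,\chi_J\dot m_{Z^J}^{-1},0)$. Then $A\dot m=I$. Quadratic forms of the nonnegative matrix $\Sigma$ are convex, so \eqref{eq:loc} gives $A\Sigma A^\top\le\Gamma^{-1}+\varepsilon I$. Put
\[
\pi(y)=\pi_0(y)+A(\pi_0(y))\big(y-m(\pi_0(y))\big)
\]
on the open set $\mathcal U$ where this expression belongs to $O'$. Then $\pi\circ m=\mathrm{id}$. At the point $m(\theta)$ we have $D\pi=D\pi_0+A(I-\dot m\,D\pi_0)=A$. This is a design with $\Omega\le\Gamma^{-1}+\varepsilon I$.

For the other inequality, take $g(\theta)=\theta$ and $\theta\in K$. The pair $(Y,\pi)$ is also a design for a compact neighbourhood of $\theta$. By Theorem \ref{thm:fixed}, with $\gamma>1/4$ and \eqref{eq:c}, the left-hand side of \eqref{eq:lam} at $f\equiv\theta$ equals $e^\top\Omega(\theta)e$ for the estimator \eqref{eq:est}. Hence $\Omega(\theta)\ge\Gamma(\theta)^{-1}$. \qed

\subsection{Proof of the GCLT and of the equality in Theorem \ref{thm:eff}}

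First fix a design, with $h\to\infty$ and $h/n\to0$. By Step 1 of the proof of Theorem \ref{thm:fixed}, \eqref{eq:zt} and \eqref{eq:et},
\[
\frac1n\int_0^n\E|\bar Y_t-m(\vartheta(t))|^2dt\le C\big(h^{-1}+(h/n)^{2\gamma}\big).
\]
The function of $\bar Y_t$ integrated in \eqref{eq:Vhat} is bounded and uniformly continuous. So $\E|\widehat V_{n,h}-V(f)|\to0$, uniformly on $\cP(K,\gamma,R)$.

Choose increasing compact sets $K_j$ whose interiors cover $O$, and $\gamma_j\downarrow1/4$ with $1/4<\gamma_j<(\sigma-1)/2$. The classes $\cP_j=\cP(K_j,\gamma_j,j)$ increase. Every $\cP(K,\gamma,R)$ with $\gamma>1/4$ is contained in one of them.

By Theorem \ref{thm:design}, there is a design for $K_j$ for which, on $\cP_j$, both $|V_\Omega-V|$ and the distance $d_{BL}$ between the corresponding normal laws are at most $1/j$. Choose $q_j$ and $c_j$ satisfying \eqref{eq:c} for $\gamma_j$. By Theorem \ref{thm:fixed} and the previous paragraph, there are $n_j\uparrow\infty$ with the following property. For $n\ge n_j$, the $j$th pair of estimators makes the expression in braces in \eqref{eq:unif} at most $3/j$ on $\cP_j$. Use this pair for $n_j\le n<n_{j+1}$. This proves \eqref{eq:unif}.

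Under [R], \eqref{eq:unif} applies conditionally on almost every realization of $\theta^*$. Let $\xi$ be bounded and $\mathcal F_T^{\theta^*}$-measurable, and let $F$ be bounded and continuous. By dominated convergence,
\[
\E\Big[\xi\,F\big(\sqrt n(\widehat\Theta_n-\Theta(\theta^*))\big)\Big]\to\E\Big[\xi\int F\,d\cN(0,V(\theta^*))\Big].
\]
This is the stable convergence. The consistency of $\widehat V_n$ follows in the same way.

Finally, for fixed $M$ and large $n$, the paths $f+\eta/\sqrt n$ in \eqref{eq:lam} lie in one class $\cP_j$, and $V(f+\eta/\sqrt n)\to V(f)$ uniformly in $\eta$. So \eqref{eq:unif} gives equality in \eqref{eq:lam}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Write $\Gamma=\Gamma(\theta_0)$ and $\phi=\phi_{\theta_0}$, and let $e_1$ be the direction of the baseline. Choose $\ell$ with $\int_0^\ell\phi>0$. Let $\zeta:\R\to[0,1]$ be $1$-Lipschitz, positive on $(0,\ell)$ and zero elsewhere. Put $\zeta_j=\zeta(\cdot-j\ell)$ for $0\le j<J=\lfloor n/\ell\rfloor$. For a path $f$, a number $\tau>0$ and signs $\xi_j=\pm1$, define
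\[
f^{\xi,n}_t=f_t+e_1\Big(n^{-1/2}+\tau n^{-1/4}\sum_j\xi_j\zeta_j(nt)\Big).
\]
Let $\mathbb Q_f$ be the average of the laws $\mathbb P_{f^{\xi,n}}$ over independent uniform signs. The next lemma shows that the oscillations partly conceal the shift by $e_1/\sqrt n$. Here $\KL$ is the Kullback--Leibler divergence.

\begin{lemma}\label{lem:KL}
For every small enough $\tau>0$ there is $\varkappa<\Gamma_{11}/2$ with the following property. If $n\to\infty$ along any sequence and $f=f^{(n)}\to\theta_0$ uniformly, then $\KL(\mathbb P_f\,\|\,\mathbb Q_f)\to\varkappa$.
\end{lemma}

\begin{proof}
\textbf{Step 1: expansion.}
Adding a deterministic function $x$ to the baseline changes the intensity from $\lambda$ to $\lambda+x$. The likelihood ratio is thus a product, over the blocks $A_j=(j\ell,(j+1)\ell]$, of the factors
\[
\mathcal L_j(x)=\exp\Big(-\int_{A_j}x\Big)\prod_{t\in N\cap A_j}\Big(1+\frac{x(t)}{\lambda(t)}\Big).
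\]
Since the signs are independent, $d\mathbb Q_f/d\mathbb P_f=\prod_jL_j$, where
\[
L_j=\tfrac12\sum_\pm\mathcal L_j\big(n^{-1/2}\pm\tau n^{-1/4}\zeta_j\big),\qquad\E L_j=1 .
\]
There may be one last, shorter block without oscillation. It contributes $O(n^{-1})$ to the divergence.

Put $dM=dN-\lambda\,dt$, $N_j=N(A_j)$ and
\[
S_j=\int_{A_j}\frac{dM}{\lambda},\qquad
S_j'=\frac12\Big[\Big(\int\frac{\zeta_j\,dM}{\lambda}\Big)^2-\int\frac{\zeta_j^2\,dN}{\lambda^2}\Big].
\]
Expand $\mathcal L_j$ to third order. The terms that are odd in the sign cancel, so
\[
L_j=1+n^{-1/2}(S_j+\tau^2S_j')+O\big(n^{-1}(1+N_j)^4e^{Cn^{-1/4}N_j}\big),\qquad L_j^{-1}\le Ce^{Cn^{-1/4}N_j}.
\]
For large $n$, $N$ is dominated by a fixed stationary subcritical Hawkes process, with kernel $\phi+\varepsilon w\one_{(0,\infty)}$. By Lemma \ref{lem:stat}(i), the $N_j$ have uniformly bounded exponential moments of some order. For $L>0$,
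\[
\big|L-1-\log L-\tfrac12(L-1)^2\big|\le|L-1|^3(1+L^{-1}).
\]
Therefore
\[
\KL(\mathbb P_f\|\mathbb Q_f)=\sum_j\E(L_j-1-\log L_j)=\frac1{2n}\sum_{j<J}\E(S_j+\tau^2S_j')^2+o(1).
\]

Couple $N$ with the stationary process of parameter $\theta_0$. By \eqref{eq:couple}, uniformly in $\sqrt n\le j<J$, the two processes have the same events in $A_j$ with probability tending to one. Also $\E\int_{A_j}|\lambda-\lambda_{\theta_0}|\,dN\to0$, by H\"older's inequality. Since $|S_j|+|S_j'|\le C(1+N_j)^2$, the second moments converge. Let $S$ and $S'$ be the stationary versions of $S_0$ and $S_0'$. As $\E S^2=\ell\,\E[1/\lambda_{\theta_0}(0)]=\ell\,\Gamma_{11}$, the divergence tends to
\[
\varkappa=\frac{\Gamma_{11}}2+\frac{\tau^2}{\ell}\E[SS']+\frac{\tau^4}{2\ell}\E[S'^2].
\]

\medskip\noindent\textbf{Step 2: the cross term is negative.}
We now work with the stationary process. Let $X_t=\int_0^t\zeta\,dM/\lambda$. Then $S'=\int_0^\ell X_{t-}\,\zeta\,dM/\lambda$, and the martingale isometry gives
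\[
\E[SS']=\int_0^\ell\zeta(t)\,\E\big[X_{t-}/\lambda(t)\big]\,dt .
\]
Regard $1/\lambda(t)$ as a fixed bounded function of the events before $t$. The variable $X_{t-}$ is the score for adding $\varepsilon\zeta$ to the baseline on $(0,t)$. So $\E[X_{t-}/\lambda(t)]$ is the right derivative, at $\varepsilon=0$, of the mean of this function when independent clusters are added with immigration rate $\varepsilon\zeta$. Added events cannot increase $1/\lambda(t)$, and an immigrant at $s$ raises $\lambda(t)$ by at least $\phi(t-s)$. Hence
\[
\E[SS']\le-\int_0^\ell\!\!\int_0^t\zeta(t)\zeta(s)\,\E\Big[\frac1{\lambda(t)}-\frac1{\lambda(t)+\phi(t-s)}\Big]ds\,dt<0 .
\]
Thus $\varkappa<\Gamma_{11}/2$ for small $\tau$.
\end{proof}

Fix $\tau\le\delta/4$ as in the lemma, and suppose that $\widetilde\Theta_n$ has the property excluded by the theorem. We first use Baire's theorem to pass from pointwise convergence to approximately uniform convergence.

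Let $\cH_k=\{f\in\cH:\sup_t|f_t-\theta_0|\le\delta/k\}$, which is compact for the uniform norm. Choose $\varepsilon_k\downarrow0$ such that $V(f)\le V_k=\Gamma^{-1}+\varepsilon_kI$ on $\cH_k$. Let $\cG_k$ be the set of laws $\mu$ on $\R^p$ satisfying
\[
\int e^{u\cdot z}\mu(dz)\le e^{u^\top V_ku/2}\qquad\text{for all }u\in\R^p .
\]
These sets are convex, weakly compact and decreasing in $k$, and their elements are centred.

Let $F_{k,j}$ be the set of $f\in\cH_k$ such that, for all $n\ge j$, the law of $\sqrt n(\widetilde\Theta_n-\Theta(f))$ under $\mathbb P_f$ is within $d_{BL}$-distance $1/k$ of $\cG_k$. By \eqref{eq:couple}, $f\mapsto\mathbb P_f$ is continuous in total variation for each $n$. So $F_{k,j}$ is closed. By assumption, $\bigcup_jF_{k,j}=\cH_k$. Hence some $F_{k,j(k)}$ has nonempty interior relative to $\cH_k$. By mollifying and contracting towards $\theta_0$, we find in this interior a Lipschitz path $f^k$ with $\sup_t|f^k_t-\theta_0|<\delta/k$ and $1/4$-H\"older constant less than $\delta$.

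The perturbation $(f^k)^{\xi,n}-f^k$ tends to zero uniformly. Its increments are at most
\[
\tau n^{-1/4}\min(2,n|t-s|)\le\tfrac\delta2|t-s|^{1/4}.
\]
For $|t-s|$ below a threshold depending on $k$, the increments of the Lipschitz path $f^k$ are also at most $\frac\delta2|t-s|^{1/4}$. Above that threshold, the perturbation is absorbed by the strict inequality on the H\"older constant once $n$ is large. We can therefore choose $n_k\ge\max(k,j(k))$ such that $(f^k)^{\xi,n_k}\in F_{k,j(k)}$ for every $\xi$.

Take $n=n_k$ and put $Z_k=\sqrt n(\widetilde\Theta_n-\Theta(f^k))$. Under $\mathbb P_{f^k}$, the law of $Z_k$ is within $1/k$ of $\cG_k$. Moreover,
\[
\sqrt n\,\big(\Theta((f^k)^{\xi,n})-\Theta(f^k)\big)=e_1\Big(1+\tau n^{-3/4}\Big(\int\zeta\Big)\sum_j\xi_j\Big)\to e_1
\]
in probability. Since $\cG_k$ is convex, the law of $Z_k-e_1$ under $\mathbb Q_{f^k}$ is within $1/k+o(1)$ of $\cG_k$. Along a subsequence, the laws of $Z_k$ under $\mathbb P_{f^k}$ and $\mathbb Q_{f^k}$ thus converge to $\mu$ and $\mu'$, where both $\mu$ and the translate of $\mu'$ by $-e_1$ belong to $\bigcap_k\cG_k$.

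The divergence decreases under measurable maps and is weakly lower semicontinuous. So Lemma \ref{lem:KL} gives $\KL(\mu\|\mu')\le\varkappa<\Gamma_{11}/2$. On the other hand, the variational inequality for the divergence, applied to $F(z)=-e_1^\top\Gamma z$, gives
\[
\KL(\mu\|\mu')\ge\int F\,d\mu-\log\int e^F\,d\mu'\ge0-\Big(-\Gamma_{11}+\frac{\Gamma_{11}}2\Big)=\frac{\Gamma_{11}}2 .
\]
This contradiction proves the theorem. \qed

\begin{thebibliography}{99}
\small
\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50 (1988), 381--393.
\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23 (1995), 11--29.
\bibitem{BrM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24 (1996), 1563--1588.
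\bibitem{Ch} G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34 (1987), 305--334.
\bibitem{CH} F. Chen and P. Hall. Inference for a nonstationary self-exciting point process with an application in ultra-high frequency financial data modeling. \emph{J. Appl. Probab.} 50 (2013), 1006--1024.
\bibitem{CP} S. Clinet and Y. Potiron. Statistical inference for the doubly stochastic self-exciting process. \emph{Bernoulli} 24 (2018), 3469--3493. Numbering follows arXiv:1607.05831.
\bibitem{DK} L. Davis and C. Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
\bibitem{DGL} T. Deschatre, P. Gruet and A. Lotz. A non-local estimator for locally stationary Hawkes processes. arXiv:2506.02631.
\bibitem{DR} M. Duverger and J. Rousseau. The Bernstein--von Mises theorem and efficiency for semiparametric inference in multivariate Hawkes processes. arXiv:2603.23655.
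\bibitem{EPV} D. Erdemlioglu, Y. Potiron and V. Volkov. Estimation of time-dependent latency with locally stationary Hawkes processes. Working paper.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995), 59--79.
\bibitem{Gu} M. Gubinelli. Controlling rough paths. \emph{J. Funct. Anal.} 216 (2004), 86--140.
\bibitem{HM} P. Hall and M. A. Martin. On bootstrap resampling and iteration. \emph{Biometrika} 75 (1988), 661--671.
\bibitem{Ha} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58 (1971), 83--90.
\bibitem{HO} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11 (1974), 493--503.
\bibitem{JR} J. Jacod and M. Rosenbaum. Quarticity and other functionals of volatility: efficient estimation. \emph{Ann. Statist.} 41 (2013), 1462--1484.
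\bibitem{Ja} S. Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 461--476.
\bibitem{JHR} S. Jovanovi\'c, J. Hertz and S. Rotter. Cumulants of Hawkes point processes. \emph{Phys. Rev. E} 91 (2015), 042802.
\bibitem{Ko} V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23 (2021), 765--843.
\bibitem{LS} V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4 (1959), 319--329.
\bibitem{Le} D. L\'epingle. La variation d'ordre $p$ des semi-martingales. \emph{Z. Wahrsch. Verw. Gebiete} 36 (1976), 295--316.
\bibitem{LLX} J. Li, Y. Liu and D. Xiu. Efficient estimation of integrated volatility functionals via multiscale jackknife. \emph{Ann. Statist.} 47 (2019), 156--176.
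\bibitem{Ma} E. Mammen. Nonparametric estimation of locally stationary Hawkes processes. arXiv:1707.04469.
\bibitem{Mi} F. Mies. Functional estimation and change detection for nonstationary time series. \emph{J. Amer. Statist. Assoc.} 118 (2023); arXiv:2212.00447.
\bibitem{PM} Y. Potiron and P. A. Mykland. Local parametric estimation in high frequency data. \emph{J. Bus. Econom. Statist.} 38 (2020), 679--692.
\bibitem{PSVY} Y. Potiron, O. Scaillet, V. Volkov and S. Yu. High-frequency estimation of It\^o semimartingale baseline for Hawkes processes. Working paper, 2025.
\bibitem{RB} Y. Ritov and P. J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18 (1990), 925--938.
\bibitem{RSS} F. Roueff, R. von Sachs and L. Sansonnet. Locally stationary Hawkes processes. \emph{Stochastic Process. Appl.} 126 (2016), 1710--1743.
\end{thebibliography}

\end{document}
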